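# On convergent Newton sequences for metrically regular set-valued maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dias and Smirnov characterized metric regularity of a Lipschitzian set-valued map by the well-posedness of one Newton step. Their proof reaches a solution along a transfinite net. We characterize metric regularity in finite dimensions by linear convergence of ordinary iterations, without semismoothness. For every map with closed graph, this is done by a constant-step Newton method that linearizes at a nearest point of the graph. No projection is needed when the graph is a Lipschitz manifold whose dimension equals the number of equations, as for square Lipschitzian systems and variational inequalities. Regularity is then equivalent to linear convergence, in expectation, of a Newton method with classical Jacobians, small random perturbations of the right-hand side, random step lengths and a rejection test. For this class the bound on the Newton step is needed only almost everywhere, provided that the Newton inclusion is solvable everywhere, and the Jacobians determine the exact modulus. A semialgebraic example shows that, for general Lipschitzian maps, the iteration of Dias and Smirnov can fail for every choice of step lengths in $(0,1]$.

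*Key words:* Newton's method, Set-valued maps, Metric regularity, Lipschitzian equations

*MSC:* 49J53, 49M15, 65K15

## 1. Introduction

Consider the inclusion
$$y\in F(x), \tag{1}$$
where $F:R^n\rightrightarrows R^m$ is a set-valued map. Dias and Smirnov [6] studied the iteration
$$x^{k+1}=x^k+t^kd^k,\qquad t^k\in(0,1], \tag{2}$$
in which $v^k$ is a point of $F(x^k)$ nearest to $y$, and $d^k$ solves the Newton inclusion
$$y-v^k\in DF(x^k,v^k)(d^k). \tag{3}$$
Here $DF$ is the contingent derivative. Their principal result [6, Theorem 3.1] states that a Lipschitzian map is metrically regular if and only if (3) has a solution with $\|d^k\|\le\mu\|y-v^k\|$ for all data near the reference point. This concerns a single step. The sequence (2) may stop short of a solution, and the proof in [6] continues it by transfinite induction.

The one-step criterion is known to hold without Lipschitz continuity, by the Aubin criterion [8] and the slope criterion [14]. These criteria do not produce Newton iterates. Convergence theorems for methods that linearize a nonsmooth map assume that the linearization is accurate. Such assumptions include uniform directional differentiability [6, Theorem 4.1], semismoothness and its variants [3, 10, 18], and the approximation conditions of [13, 21]. Without them, the full-step method can fail for a bi-Lipschitz function of one variable [16]. Equivalences between regularity and convergence are known when only a smooth summand is linearized [7], and for procedures that use no derivatives [15].

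We show that metric regularity alone is equivalent to the convergence of suitable Newton methods.

- **Closed graphs (Theorem 3.1).** If the derivative is taken at a nearest point of the graph, a small constant step length gives linear convergence for every admissible choice of Newton directions. This contains the theorem of [6].
- **Lipschitz manifolds of dimension $m$ (Theorem 4.1, the principal result).** A randomly perturbed Newton method with a rejection test converges linearly in expectation, using only classical Jacobians at its own iterates. The accepted steps form an ordinary Newton sequence. Moreover, if (3) is solvable everywhere, the bound on its solution has to be checked only almost everywhere.
- **Limits of such statements (Section 6).** For general Lipschitzian maps, no choice of steps in (2) need work, even with slightly inexact directions. For square systems, the perturbation cannot be omitted.

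The rate in Theorem 4.1 is uniform in the starting point and in $y$. It is obtained by compactness and is not explicit, and we make no claim of practical efficiency.

The almost-everywhere condition is a form of the SCD regularity of Gfrerer and Outrata [11], which by itself is strictly weaker than metric regularity. The closest earlier criteria in terms of Jacobians assume that the determinant has constant sign [17] or that the map is semismooth [12]. We assume neither.

Several ideas are borrowed. The method of Theorem 3.1 is a damped relative of the scheme in [10], and its short proof uses the proximal aiming argument of [4]. The perturbed steps are inexact Newton steps in the sense of [5]. Restriction to almost every line is a classical device in the theory of quasiregular maps. The first-exit argument of Section 5 is modelled on Bony's invariance theorem [2].

Section 2 collects the background. Sections 3 and 4 contain the two characterizations. The random method is analysed in Section 5, and the examples are given in Section 6.

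## 2. Derivatives, regularity and Lipschitz charts

Norms are Euclidean, and $B_n$ is the closed unit ball of $R^n$. We write $d(x,C)$ for the distance from $x$ to $C$, $\pi(x,C)$ for the set of nearest points, and $\mathcal H^k$ for Hausdorff measure. The graph $\operatorname{gph}F$ is always assumed closed. A Lipschitzian map with closed values has this property after restriction to a closed ball.

The contingent cone $T(z,C)$ consists of the limits of $(z_k-z)/t_k$ with $z_k\in C$ and $t_k\downarrow0$. The relation $w\in DF(x,v)(d)$ means that $(d,w)\in T((x,v),\operatorname{gph}F)$.

The map $F$ is *metrically regular* around $(\hat x,\hat v)\in\operatorname{gph}F$ with modulus $\mu>0$ if
$$d(x,F^{-1}(y))\le\mu\, d(y,F(x))$$
for all $(x,y)$ near $(\hat x,\hat v)$. The infimum of such $\mu$ is denoted by $\operatorname{reg}F$. It suffices to verify that $d(x,F^{-1}(y))\le\mu\|y-v\|$ for $(x,v)\in\operatorname{gph}F$ near $(\hat x,\hat v)$ and $y$ near $\hat v$; see [20, Theorem 9.43].

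**Lemma 2.1** ([6, Lemma 3.2]). *Let $F$ be metrically regular around $(\hat x,\hat v)$ with modulus $\mu$. For all $(x,v)\in\operatorname{gph}F$ near $(\hat x,\hat v)$ and all $w\in R^m$, there is $d$ with $w\in DF(x,v)(d)$ and $\|d\|\le\mu\|w\|$.*

Indeed, one takes a cluster point of $(x_t-x)/t$ as $t\downarrow0$, where $x_t\in\pi(x,F^{-1}(v+tw))$.

A *Lipschitz chart* of $F$ at $(\hat x,\hat v)$ is a bi-Lipschitz map $\Phi=(g,f)$ from an open ball $W\subset R^m$ onto a relatively open subset of $\operatorname{gph}F$, with $\Phi(\hat u)=(\hat x,\hat v)$ for some $\hat u\in W$. Locally, (1) becomes the square system $f(u)=y$, with $x=g(u)$. There are two basic cases.

- For a single-valued Lipschitzian map $f:R^m\to R^m$, take $g(u)=u$.
- For $F=h+N$, with $h$ Lipschitzian and $N$ maximal monotone, take $g=(I+N)^{-1}$ and $f(u)=h(g(u))+u-g(u)$. This is the normal map [19], and the case includes variational inequalities over arbitrary closed convex sets.

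If $\Phi$ is differentiable at $u$, then $\nabla\Phi(u)$ is injective and its range is $T(\Phi(u),\operatorname{gph}F)$. Put
$$\kappa=\operatorname*{ess\,lim\,sup}_{u\to\hat u}\|\nabla g(u)\nabla f(u)^{-1}\|, \tag{4}$$
where the norm is taken to be $+\infty$ if $\nabla f(u)$ is singular.

A Lipschitzian map $f:W\to R^m$ on an open set $W\subset R^m$ is *$\nu$-covering* if
$$f(u+\nu rB_m)\supset f(u)+rB_m\quad\text{whenever } u+\nu rB_m\subset W.$$
Such a map satisfies $\|\nabla f(u)^{-1}\|\le\nu$ wherever it is differentiable. It also lifts paths. Suppose that $w:[s_0,s_1]\to R^m$ is $K$-Lipschitzian, $f(u_0)=w(s_0)$, and $u_0+\nu K(s_1-s_0)B_m\subset W$. Then there is a $\nu K$-Lipschitzian curve $\gamma$ with $\gamma(s_0)=u_0$ and $f\circ\gamma=w$. To obtain it, lift the nodes of finer and finer partitions and apply the Arzelà–Ascoli theorem (cf. [1]).

Besides Rademacher's theorem, we use three facts about Lipschitzian maps [9].

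- The gradient of a real function vanishes almost everywhere on its zero set.
- For a map $R^k\to R^k$, almost every value has only preimages at which the derivative exists and is nonsingular.
- For $H:R^{k+1}\to R^k$ and measurable $E$, the coarea formula holds:
$$\int\mathcal H^1(E\cap H^{-1}(w))\,dw=\int_E JH. \tag{5}$$
The Jacobian $JH$ is bounded, and it is positive where $\nabla H$ has full rank.

## 3. Newton's method and metric regularity: closed graphs

Newton's method is called *well-posed* around $(\hat x,\hat v)$ with modulus $\mu$ if there is $\delta>0$ with the following property. Whenever $x\in\hat x+\delta B_n$, $y\in\hat v+\delta B_m$ and $d(y,F(x))<\delta$, there are $v\in\pi(y,F(x))$ and $d$ such that
$$y-v\in DF(x,v)(d),\qquad \|d\|\le\mu\|y-v\|. \tag{6}$$
For a Lipschitzian map, the restriction on $d(y,F(x))$ holds automatically in a smaller neighbourhood, and we recover the definition of [6].

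Fix $\alpha>0$ and $t\in(0,1)$, and put
$$\varphi(x)=\min\{(\alpha^2\|\tilde x-x\|^2+\|v-y\|^2)^{1/2}\mid(\tilde x,v)\in\operatorname{gph}F\}. \tag{7}$$
Given $x^k$, choose a minimizer $(\tilde x^k,v^k)$ in (7) and a vector $d^k$ satisfying (6) at this minimizer. Set
$$x^{k+1}=(1-t)x^k+t(\tilde x^k+d^k). \tag{8}$$
Note that $\|\tilde x^k-x^k\|\le\alpha^{-1}d(y,F(x^k))$. For large $\alpha$, the derivative is thus evaluated close to the current iterate.

**Theorem 3.1.** *Let $F$ have closed graph and let $(\hat x,\hat v)\in\operatorname{gph}F$. The following conditions are equivalent:*

1. *$F$ is metrically regular around $(\hat x,\hat v)$.*
2. *Newton's method is well-posed around $(\hat x,\hat v)$.*
3. *There are $\mu,\alpha,t,C$ and $q<1$ such that, for all $(x^0,y)$ near $(\hat x,\hat v)$, method (8) has a run converging to some $x^*\in F^{-1}(y)$ with*
$$\|x^k-x^*\|\le Cq^k\,d(y,F(x^0)),\qquad k=0,1,\dots \tag{9}$$

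*Suppose that condition 2 holds with modulus $\mu$. Take any $\alpha>0$, put $c=2+\alpha^2\mu^2$, and let $0<t\le1/c$. Then, for $(x^0,y)$ close enough to $(\hat x,\hat v)$, every run can be continued indefinitely and satisfies (9) with*
$$q=(1-2t+ct^2)^{1/2},\qquad C=\frac{(\mu^2+\alpha^{-2})^{1/2}}{1-ct/2}.$$
*The infimum of the moduli in condition 2 equals $\operatorname{reg}F$.*

*Proof.* By Lemma 2.1, condition 1 implies condition 2 with the same modulus. Condition 3 implies condition 1 with modulus $C$, by (9) with $k=0$.

Assume condition 2. Consider one step from $x$ to $x^+$, and drop the index $k$. The vector $(d,y-v)$ is tangent to the graph at the minimizer $(\tilde x,v)$, so
$$\alpha^2\langle\tilde x-x,d\rangle\ge\|v-y\|^2.$$
Using $(\tilde x,v)$ as a competitor in the definition of $\varphi(x^+)$, we get
$$
\begin{aligned}
\varphi(x^+)^2&\le\alpha^2\|(1-t)(x-\tilde x)+td\|^2+\|v-y\|^2\\
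&\le(1-t)^2\alpha^2\|x-\tilde x\|^2+\bigl(1-2t(1-t)+\alpha^2\mu^2t^2\bigr)\|v-y\|^2\\
&\le q^2\varphi(x)^2 .
\end{aligned}
$$
By the Cauchy–Schwarz inequality, $\|x^+-x\|\le t(\mu^2+\alpha^{-2})^{1/2}\varphi(x)$. Also $1-q\ge(1-q^2)/2=t(1-ct/2)$. Hence the steps made from $x^k$ onwards have total length at most $Cq^k\varphi(x^0)$.

The number $\varphi(x^0)$ tends to zero as $(x^0,y)\to(\hat x,\hat v)$. Thus, for data close enough to this point, every minimizer that occurs satisfies $\tilde x\in\hat x+\delta B_n$ and $d(y,F(\tilde x))<\delta$. Every point of $\pi(y,F(\tilde x))$ gives a minimizer together with $\tilde x$. Therefore condition 2 always provides a next step.

The limit $x^*$ satisfies $\varphi(x^*)=0$, that is, $y\in F(x^*)$. Since $\varphi(x^0)\le d(y,F(x^0))$, estimate (9) follows. Finally, $C$ is arbitrarily close to $\mu$ when $\alpha$ is large and $ct$ is small. This proves the assertion about the moduli. □

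## 4. Newton's method and metric regularity: Lipschitz charts

We now describe a method for a square system $f(u)=y$ that needs no projection onto the graph. Its only parameter is a tolerance $\eta\in(0,1/10]$.

A *trial* from a point $a$ with $r=\|f(a)-y\|>0$ starts at $u^0=a$, $s^0=0$. At step $l$, draw $t^l$ uniformly from $(0,\eta)$ and $\xi^l$ uniformly from $B_m$, all draws being independent. Solve
$$\nabla f(u^l)d^l=y-f(u^l)+\eta\|y-f(u^l)\|\,\xi^l, \tag{10}$$
and put $u^{l+1}=u^l+t^ld^l$ and $s^{l+1}=s^l+t^l$. The trial is *rejected* as soon as one of its points violates
$$\|f(u^l)-y\|\le(1+\eta^2/2)\,e^{-s^l}r. \tag{11}$$
It is *accepted* as soon as a point satisfies both (11) and $s^l\ge\eta/2$. Any step with $t^l\ge\eta/2$ ends the trial, so the expected number of steps is at most two.

The *random Newton method* makes a trial from $a^k$. If the trial is accepted, $a^{k+1}$ is its last point. Otherwise $a^{k+1}=a^k$. If $f(a^0)=y$, the sequence is constant.

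**Theorem 4.1.** *Let $F$ have a Lipschitz chart $\Phi=(g,f)$ at $(\hat x,\hat v)=\Phi(\hat u)$, and let $0<\eta\le1/10$. The following conditions are equivalent:*

1. *$F$ is metrically regular around $(\hat x,\hat v)$.*
2. *The number $\kappa$ in (4) is finite, and $DF(x,v)$ has range $R^m$ for all $(x,v)\in\operatorname{gph}F$ near $(\hat x,\hat v)$.*
3. *There are $C$ and $q<1$ with the following property. If $(a^0,y)$ is near $(\hat u,\hat v)$ and $f$ is differentiable at $a^0$, then almost surely the random Newton method is well defined and converges to a solution $a^*$ of $f(u)=y$, and*
$$\mathbb E\|a^k-a^*\|\le Cq^k\|f(a^0)-y\|,\qquad k=0,1,\dots$$

*Under these conditions, $\operatorname{reg}F=\kappa$.*

For a single-valued map, condition 2 is the well-posedness of [6] with the bound on the Newton step dropped on a set of Lebesgue measure zero. That set may contain all points of nondifferentiability.

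*Proof.* Let $F$ be regular with modulus $\mu$. By Lemma 2.1, $DF$ is onto near $(\hat x,\hat v)$. At nearby points of differentiability of $\Phi$, the same lemma shows that $\nabla f$ is invertible and $\|\nabla g\nabla f^{-1}\|\le\mu$. Hence condition 2 holds, and $\kappa\le\operatorname{reg}F$.

Assume condition 2 and take $\mu>\kappa$. Shrink $W$ so that $DF$ is onto on $\Phi(W)$ and, outside a null set $E\subset W$, the chart is differentiable with $\|\nabla g\nabla f^{-1}\|\le\mu$. Let $\beta$ be a Lipschitz constant of $\Phi^{-1}$, and put $\nu=\beta(1+\mu^2)^{1/2}$.

**Lemma 4.2.** *Let $b>0$, $\|e\|=1$ and $u_0+\nu bB_m\subset W$. Then there is $u\in u_0+\nu bB_m$ with*
$$f(u)=f(u_0)+be,\qquad\|g(u)-g(u_0)\|\le\mu b.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $e^\perp$, and put
$$M=\{u\in W\mid\Pi f(u)=\Pi f(u_0)\}.$$
By (5), almost every level set of $\Pi f$ meets $E$ in an $\mathcal H^1$-null set. Since $\Pi\nabla f$ has full rank almost everywhere, (5) also shows that the remaining level sets fill a null subset of $W$. Thus
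$$\mathcal H^1(E\cap M)=0 \tag{12}$$
for almost every $u_0$. For $m=1$, (12) is immediate. The conclusion of the lemma passes to limits in $u_0$ by compactness, so we may assume (12).

We first show that $f$ is open at every $u\in M$. The fibre $f^{-1}(f(u))$ lies in $M$, and its points outside $E$ are isolated in it. By (12), the fibre is $\mathcal H^1$-null. Hence it misses some arbitrarily small spheres centred at $u$.

Take such a sphere, and let $2\delta>0$ be the minimum of $\|f-f(u)\|$ on it. If $\|y-f(u)\|<\delta$, then $\|f-y\|$ attains its minimum over the enclosed ball at an interior point $u'$. Suppose that $f(u')\ne y$. The graph has a tangent vector $(d,y-f(u'))$ at $\Phi(u')$, and this gives points arbitrarily near $u'$ with a smaller value of $\|f-y\|$. Therefore $f(u')=y$, which proves openness at $u$.

For $0\le\rho\le\mu b$, define
$$K_\rho=\{u\in M\mid\|g(u)-g(u_0)\|\le\rho,\ \ 0\le\langle e,f(u)-f(u_0)\rangle\le b\}.$$
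This set contains $u_0$ and lies in $u_0+\nu bB_m$, so it is compact. Let $\lambda(\rho)$ be the maximum of $\langle e,f(u)-f(u_0)\rangle$ on $K_\rho$, attained at $u_\rho$. The function $\lambda$ is nondecreasing, and we must show that $\lambda(\mu b)=b$.

Suppose that $\lambda(\mu b)<b$. Openness at $u_\rho$ then forces $\|g(u_\rho)-g(u_0)\|=\rho$. The Lipschitzian function $\|g(\cdot)-g(u_0)\|$ maps $E\cap M$ to a null set, so $u_\rho\notin E$ for almost every $\rho$.

Fix such a $\rho$. Openness gives points $u(h)\to u_\rho$ with $f(u(h))=f(u_\rho)+he$ as $h\downarrow0$. Differentiability yields
$$u(h)-u_\rho=h\nabla f(u_\rho)^{-1}e+o(h),\qquad\|g(u(h))-g(u_\rho)\|\le\mu h+o(h).$$
Consequently $\lambda'\ge1/\mu$ almost everywhere. Since $\lambda$ is nondecreasing, $\lambda(\mu b)\ge\int_0^{\mu b}\lambda'\ge b$, a contradiction. □

The lemma shows that $F$ is regular with modulus $\mu$. Thus condition 1 holds and $\operatorname{reg}F=\kappa$. It also shows that $f$ is $\nu$-covering on $W$, so condition 3 follows from Theorem 5.1 below.

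Finally, assume condition 3. With $k=0$, it gives a solution of $f(u)=y$ within distance $C\|f(a^0)-y\|$ of $a^0$. Points of differentiability are dense, so by compactness the same holds for every $a^0$ near $\hat u$. Applying the Lipschitzian map $g$, we obtain condition 1. □

## 5. The random Newton method: convergence analysis

**Theorem 5.1.** *Let $f$ be $L$-Lipschitzian and $\nu$-covering on an open set $W\subset R^m$, and let $0<\eta\le1/10$. Suppose that $f$ is differentiable at $a^0$, that $r_0=\|f(a^0)-y\|>0$, and that $a^0+3\nu r_0B_m\subset W$.*

*Then almost surely the random Newton method is well defined, and its accepted steps form an infinite sequence of steps (10) that converges to a solution $a^*$. Their total length is at most $(1+5\eta)\nu r_0$. Moreover,*
$$\mathbb E\|a^k-a^*\|\le(1+5\eta)\,\nu\, q^kr_0,$$
*where $q<1$ depends only on $m$, $L\nu$ and $\eta$.*

*Proof.* The main task is to bound the probability of acceptance from below. We show that the region reached by the trials is bounded by finitely many Lipschitz hypersurfaces, and that a generic solution curve of the continuous Newton method cannot leave it. The first lemma describes how such a curve meets these hypersurfaces.

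**Lemma 5.2.** *Let $H:R^{m+1}\to R^m$ be locally Lipschitzian, and let*
$$\psi_j(u,s)=s-h_j(u-sc_j),\qquad j=1,\dots,J,$$
*where $c_j\in R^m$ and the functions $h_j$ are Lipschitzian. For almost every $w$, the following holds at every $\bar z\in H^{-1}(w)$. The functions $\psi_j$ vanishing at $\bar z$ are differentiable there and have parallel gradients. Each of them satisfies, for some $K$,*
$$\|z-\bar z\|\le K|\psi_j(z)|\quad\text{for all }z\in H^{-1}(w)\text{ near }\bar z. \tag{13}$$

*Proof.* The hypersurface $\Gamma_j=\{\psi_j=0\}$ has the bi-Lipschitz parametrization
$$\chi_j(\xi)=(\xi+h_j(\xi)c_j,\ h_j(\xi)).$$
If $h_j$ is differentiable at $\xi$, then $\psi_j$ is differentiable at $\chi_j(\xi)$. Its gradient there is nonzero and is orthogonal to the $m$-dimensional range of $\nabla\chi_j(\xi)$.

For any index $l$, the gradient of $\psi_l\circ\chi_j$ vanishes almost everywhere on $\chi_j^{-1}(\Gamma_l)$. Hence $\nabla\psi_j$ and $\nabla\psi_l$ exist and are parallel $\mathcal H^m$-almost everywhere on $\Gamma_j\cap\Gamma_l$. The map $H$ sends $\mathcal H^m$-null sets to null sets. This proves the assertions about the gradients.

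For almost every $w$, each map $H\circ\chi_j$ has a nonsingular derivative at every preimage of $w$. Let $\bar z=\chi_j(\bar\xi)\in H^{-1}(w)$, and let $z=(u,s)\in H^{-1}(w)$ be close to $\bar z$. With $\xi=u-sc_j$, we have $z=\chi_j(\xi)+\psi_j(z)(c_j,1)$. Therefore, for suitable constants,
$$\|\xi-\bar\xi\|\le K_1\|H(\chi_j(\xi))-H(z)\|\le K_2|\psi_j(z)|.$$
Since $\chi_j$ is Lipschitzian, (13) follows. □

Next we check that trials are well defined. Consider a trial from a point $a$ of differentiability, with $r=\|f(a)-y\|>0$ and $a+\nu rB_m\subset W$. Its directions satisfy
$$\|d^l\|\le(1+\eta)\,\nu\,\|f(u^l)-y\|, \tag{14}$$
and $s^l<3\eta/2$. By (11), the trial stays in the interior of $a+\nu rB_m$.

Each new point has a probability density. The set $f^{-1}(y)$ is null, because those of its points at which $f$ is differentiable are isolated in it. Almost surely, therefore, every new point is a point of differentiability with nonzero residual.

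**Lemma 5.3.** *Such a trial is accepted with probability at least $p>0$, where $p$ depends only on $m$, $\Lambda=L\nu$ and $\eta$.*

*Proof.* After translation and scaling, we may assume that $a=0$, $y=0$ and $r=\nu=1$. Then $f$ is $\Lambda$-Lipschitzian and $1$-covering on the open unit ball. Extend it to $R^m$ with the same Lipschitz constant.

Suppose that the lemma fails. Then there are maps $f_i$ of this kind whose acceptance probabilities tend to zero. We pass to subsequences without changing notation. In particular, $f_i$ converges locally uniformly to a map $f$. Write $z=(u,s)$, and put
$$H_i(z)=e^sf_i(u),\qquad H(z)=e^sf(u),$$
$$\Omega=\{z\mid\|u\|<1,\ 0<s<\eta,\ \bigl|\,\|H(z)\|-1\bigr|<\eta^2/4\},\qquad\Omega^-=\Omega\cap\{s<\eta/2\}.$$
For large $i$, every point of $\Omega$ satisfies (11) for $f_i$, and $1/2\le\|f_i(u)\|\le2$ there. A trial that arrives in $\Omega^-$ continues. A trial that arrives in $\Omega\setminus\Omega^-$ is accepted.

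*Step 1: the distribution of one step.* At points of differentiability, let
$$b_i(u)=-\nabla f_i(u)^{-1}f_i(u)$$
be the exact Newton direction. On $\Omega\cup\{0\}$ we have $\|b_i\|\le2$.

Put $\theta=\eta/(2\Lambda)$, and choose a $\theta/4$-net $c_1,\dots,c_J$ of $2B_m$. The *type* of a point $z\in\Omega\cup\{0\}$ for $f_i$ is the least $j$ with $\|b_i(u)-c_j\|\le\theta/4$. Define
$$\ell_j(u,s)=s-\frac2\theta\|u-sc_j\|.$$
These functions are positively homogeneous and superadditive.

Consider a step from a point of type $j$. The direction $d$ in (10) is uniformly distributed on an ellipsoid that contains $b_i+\theta B_m$ and lies in $b_i+B_m$. The map $(t,d)\mapsto t(d,1)$ has Jacobian of absolute value $t^m\le1$. Consequently, the increment of $z$ has density at least
$$c_0=1/\operatorname{vol}B_m\quad\text{on the set }\{\ell_j>0,\ s<\eta\}. \tag{15}$$

*Step 2: the region reached by the trials.* For the trial with $f_i$, let $\tau_i(A)$ be the expected number of its points $(u^l,s^l)$, $l\ge1$, that lie in $A$. Let $\sigma_{ij}(A)$ be the expected number of its points, including the initial one, that lie in $A\cap(\Omega^-\cup\{0\})$ and have type $j$.

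A step is made from each of the latter points, so $\sigma_{ij}$ has mass at most two. We may assume that $\sigma_{ij}$ converges weakly to a measure $\sigma_j$ as $i\to\infty$. Put
$$A_j=\operatorname{supp}\sigma_j\cup\{(0,1)\},\qquad\psi_j(z)=\max_{z'\in A_j}\ell_j(z-z'),\qquad U=\bigcup_j\{\psi_j>0\}.$$
The extra point $(0,1)$ makes $A_j$ nonempty, and it contributes only negative values on $\Omega$. The functions $\psi_j$ have the form required in Lemma 5.2. They are nonnegative on $A_j$, and
$$\psi_j(z+z')\ge\psi_j(z)+\ell_j(z'). \tag{16}$$

We claim that, for every compact $K\subset U\cap\Omega$, there is $c_K>0$ such that
$$\tau_i(A)\ge c_K\operatorname{vol}A\quad\text{for all Borel }A\subset K\text{ and all large }i. \tag{17}$$
Let $z\in\Omega$ and $\psi_j(z)>0$. There is $z'\in\operatorname{supp}\sigma_j$ with $\ell_j(z-z')>0$. This inequality persists on open neighbourhoods $N\subset\Omega$ of $z$ and $N'$ of $z'$. By (15),
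$$\tau_i(A)\ge c_0\,\sigma_{ij}(N')\operatorname{vol}A\qquad\text{for Borel }A\subset N.$$
Weak convergence gives $\liminf_i\sigma_{ij}(N')\ge\sigma_j(N')>0$. Covering $K$ by finitely many such sets $N$ proves (17).

The number $\tau_i(\Omega\setminus\Omega^-)$ is at most the acceptance probability, which tends to zero. Since $U\cap\Omega$ is open, (17) implies
$$U\cap\Omega\subset\Omega^-. \tag{19}$$

Let $E_i$ consist of the points $z=(u,s)\in U\cap\Omega$ at which either $f_i$ is not differentiable, or the type $j$ for $f_i$ satisfies $\psi_j(z)<0$. We show that $\operatorname{vol}E_i\to0$. For a compact set $K\subset U\cap\Omega\cap\{\psi_j<0\}$, relations (17) and (19) give, for large $i$,
$$c_K\operatorname{vol}\{z\in K\mid z\text{ has type }j\text{ for }f_i\}\le\sigma_{ij}(K).$$
The right-hand side tends to zero, because $K$ is compact and misses $\operatorname{supp}\sigma_j$. Exhausting each bounded open set $U\cap\Omega\cap\{\psi_j<0\}$ by compact sets, we obtain $\operatorname{vol}E_i\to0$.

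By (5), after passing to another subsequence,
$$\mathcal H^1(E_i\cap H_i^{-1}(w))\to0\quad\text{for almost every }w. \tag{20}$$

*Step 3: a curve that leaves this region.* The origin belongs to $\operatorname{supp}\sigma_j$ for some $j$. For small $s_0>0$, the point $z_0=s_0(c_j,1)$ therefore lies in $U\cap\Omega$. Choose $w$ satisfying (20) and the conclusion of Lemma 5.2, and close to $H(z_0)$.

By the covering property, for large $i$ there are points $(u_i,s_0)\in H_i^{-1}(w)$ in a fixed small closed ball about $z_0$ contained in $U\cap\Omega$. We may arrange that $\|u_i\|\le1/4$ and $|\,\|w\|-1|<\eta^2/4$. Lift the path $s\mapsto e^{-s}w$ from $u_i$. This gives $2$-Lipschitzian curves $\gamma_i:[s_0,3\eta/4]\to\frac12B_m$ with
$$f_i(\gamma_i(s))=e^{-s}w.$$
Wherever both $\gamma_i'(s)$ and $\nabla f_i(\gamma_i(s))$ exist, the chain rule gives
$$\gamma_i'(s)=b_i(\gamma_i(s)). \tag{21}$$

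Put $\zeta_i(s)=(\gamma_i(s),s)$. A subsequence converges uniformly to a Lipschitzian curve $\zeta$ in $\Omega\cap H^{-1}(w)$. We have $\zeta(s_0)\in U$, whereas $\zeta(3\eta/4)\notin U$ by (19). Let $\bar s$ be the first time at which $\zeta$ is outside $U$, and put $\bar z=\zeta(\bar s)$.

*Step 4: the contradiction.* All the numbers $\psi_j(\bar z)$ are nonpositive. If $\psi_j(\bar z)=0$, then (13) gives
$$|\psi_j(\zeta(s))|\ge(\bar s-s)/K\quad\text{for }s<\bar s\text{ near }\bar s. \tag{22}$$
Thus, on some interval $[s_1,\bar s)$, every function $\psi_j\circ\zeta$ is either strictly positive or strictly negative. Let $I$ be the set of indices for which it is positive. This set is nonempty, and $\psi_j(\bar z)=0$ for $j\in I$.

For $j\in I$, differentiability and (22) imply that $\langle\nabla\psi_j(\bar z),\zeta(s)-\bar z\rangle>0$ for $s<\bar s$ near $\bar s$. These gradients are parallel. Hence they are positive multiples of a single unit vector $\omega$, and
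$$\langle\omega,\zeta(s)-\bar z\rangle>0\quad\text{for }s<\bar s\text{ near }\bar s. \tag{23}$$
On the other hand, (16) gives $\langle\nabla\psi_j(\bar z),z'\rangle\ge\ell_j(z')$ for every $z'$. Since $\ell_j(d,1)\ge1/2$ when $\|d-c_j\|\le\theta/4$, we obtain
$$\langle\omega,(d,1)\rangle>0\quad\text{whenever }j\in I\text{ and }\|d-c_j\|\le\theta/4. \tag{24}$$

Fix $[s',s'']\subset[s_1,\bar s)$. For large $i$, the arc $\zeta_i([s',s''])$ lies in $U\cap\Omega$, and all $\psi_j$ with $j\notin I$ are negative on it. Every point of this arc outside $E_i$ therefore has its type in $I$. By (21) and (24), $\langle\omega,\zeta_i'(s)\rangle>0$ for almost every $s\in[s',s'']$ with $\zeta_i(s)\notin E_i$.

The remaining times have measure at most $\mathcal H^1(E_i\cap H_i^{-1}(w))$, which tends to zero by (20). Since $\|\zeta_i'\|\le3$, integration and passage to the limit give
$$\langle\omega,\zeta(s'')-\zeta(s')\rangle\ge0.$$
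Letting $s''\uparrow\bar s$, we contradict (23). □

We can now finish the proof of Theorem 5.1. Number the steps of the accepted trials consecutively. Denote their starting points by $u^l$, and put $S^l=t^0+\dots+t^{l-1}$. If $j$ accepted trials precede the one containing step $l$, then $S^l\ge j\eta/2$. By (11),
$$\|f(u^l)-y\|\le(1+\eta^2/2)^{j+1}e^{-S^l}r_0\le(1+\eta)e^{-(1-\eta)S^l}r_0.$$
Together with (14) and $t^l<\eta\le1/10$, this gives
$$\sum_lt^l\|d^l\|\le(1+\eta)^2e^{\eta}\nu r_0\int_0^\infty e^{-(1-\eta)s}\,ds\le(1+5\eta)\nu r_0. \tag{26}$$

Put $r_k=\|f(a^k)-y\|$. An accepted trial multiplies the residual by at most $(1+\eta^2/2)e^{-\eta/2}\le e^{-\eta/4}$, so $r_k\le r_0$. Applying (26) to partial sums shows by induction that $a^k+\nu r_kB_m\subset W$. Thus Lemma 5.3 applies to every trial, and
$$\mathbb E\,r_k\le q^kr_0,\qquad q=1-p(1-e^{-\eta/4}).$$

In particular, $r_k\to0$ almost surely, and infinitely many trials are accepted. By (26), the accepted points converge to a solution $a^*$. The same estimate, started at $a^k$, gives $\|a^k-a^*\|\le(1+5\eta)\nu r_k$. Taking expectations completes the proof. □

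## 6. Examples

The first example shows that the transfinite continuation in [6] cannot be avoided by a better choice of steps in (2), or by slightly inexact directions.

**Example 1**

Write $x=(z,h)\in R^2\times R$, and put
$$\lambda(x)=h+\|z\|,\qquad e_1=(1,0),\qquad A=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
Let $R_j$ be the rotation through $j\pi/6$, and define
$$f_j(x)=\bigl(AR_jz+12\lambda(x)e_1,\ \lambda(x)\bigr),\qquad F(x)=\{f_0(x),\dots,f_{11}(x)\}.$$
Each $f_j$ is a positively homogeneous bi-Lipschitz homeomorphism of $R^3$. Hence $F$ is Lipschitzian and metrically regular, and it is clearly semialgebraic. Take
$$y=(0,0,-1),\qquad Q=\{(z,h)\mid0<\|z\|\le13,\ 0\le h\le12\}.$$
On $Q$ we have $d(y,F(x))\ge1$. We show that iteration (2) cannot leave $Q$.

Let $x\in Q$, and let $f_j(x)$ be a point of $F(x)$ nearest to $y$. Then $j$ minimizes
$$\frac{\|AR_jz\|^2}{24\lambda(x)}+\langle R_jz,(1,1)\rangle.$$
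The first term lies in $[0,\|z\|/8]$, since $\|A\|^2<3$ and $\lambda(x)\ge\|z\|$. For some index, the second term is at most $-\sqrt2\,\|z\|\cos15^\circ$. Since
$$\cos15^\circ-\frac1{8\sqrt2}>\cos30^\circ,$$
the angle between $-R_jz$ and $(1,1)$ is less than $30^\circ$. Thus the angle $\vartheta$ between $-R_jz$ and $e_1$ lies strictly between $15^\circ$ and $75^\circ$.

The maps $f_j$ are smooth near $x$. Every solution $d$ of (3) therefore satisfies $\nabla f_j(x)d=y-f_j(x)$ for one of the nearest indices $j$. By homogeneity, the point $x^+=x+d$ solves $\nabla f_j(x)x^+=y$. This gives
$$R_jz^+=12e_1,\qquad h^+=12\cos\vartheta-1\in(2,11).$$

Let $(z',h')$ be within distance one of $x^+$. Then it belongs to $Q$, and $z'$ makes an angle of less than $5^\circ$ with $z^+$. Hence $z'$ is not a nonpositive multiple of $z$, and the whole segment from $x$ to $(z',h')$ lies in $Q$.

The residuals and the matrices $\nabla f_j^{-1}$ are bounded on $Q$. So there is $\eta_0>0$ such that $Q$ remains invariant under (2) even if $y-v^k$ in (3) is perturbed by any vector of norm at most $\eta_0\|y-v^k\|$. No such sequence starting in $Q$ converges to a solution. Scaling $x^0$ and $y$ produces the same failure arbitrarily close to $(0,0)$.

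**Example 2**

The perturbation in (10) cannot be omitted. Identify $R^2$ with the complex plane, and let $f(u)=u^2/|u|$ with $f(0)=0$. This map is Lipschitzian, and $\|\nabla f(u)^{-1}\|=1$ for $u\ne0$. Its contingent derivative at the origin is $f$ itself, which is onto. By Theorem 4.1, $f$ is metrically regular.

Let $y$ be real and negative. At a real point $u\ne0$, the exact Newton direction is real. Every sequence of exact classical Newton steps from such a point therefore stays on the real axis, whatever the step lengths. There $|f(u)-y|\ge|y|$.

**Example 3**

The function $f(u)=|u|$ on $R$ has $\kappa=1$ and is not regular at zero. Thus solvability cannot be removed from condition 2 of Theorem 4.1.

The dimension of the chart matters as well. For $0<\varepsilon<1$, the function $f(x_1,x_2)=\varepsilon x_1+|x_2|$ has $\operatorname{reg}f=1/\varepsilon$ at the origin. Yet almost everywhere its gradient has a right inverse of norm less than one.

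We do not know whether an analogue of Theorem 5.1 holds for all metrically regular single-valued Lipschitzian maps with more unknowns than equations.
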